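# Verification of Interleavings in Hierarchical Artifact Systems: A Classification by Task Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Artifact Systems model data-driven workflows as trees of concurrent tasks. Deutsch, Li and Vianu showed that their LTL-FO properties are undecidable, and verified instead a logic that cannot observe how concurrent tasks interleave. We determine exactly which task hierarchies cause this undecidability. The answer depends only on how the tasks that update artifact relations are related in the tree. If any two of them are siblings or ancestor and descendant, LTL-FO verification is elementary for each fixed hierarchy. If two are uncle and nephew but no two are cousins, it is Ackermann-complete. If two are cousins, it is undecidable. Properties of finite runs are decidable for every hierarchy: they are Ackermann-complete with cousins, and elementary for each fixed hierarchy without them. The upper bounds allow cyclic foreign keys and polynomial constraints over the reals, while the lower bounds use neither.

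## 1 Introduction

Data-aware workflow models describe a business process together with the data it reads and updates. Business artifacts [20] are a prominent example, and their automatic verification has been studied extensively [6, 8, 9, 10, 16]. The problem is to decide whether a temporal property holds on all runs over all databases. The usual property language is LTL-FO, linear-time temporal logic whose propositions are conditions on the data.

The *Hierarchical Artifact Systems* (HAS) of Deutsch, Li and Vianu [10] are among the richest models for which verification is possible. A HAS is a tree of tasks over a read-only database. Each task has local variables and an updatable *artifact relation*, and may call its children, which run concurrently.

For this model, [10] had to give up LTL-FO, which it proves undecidable. It verifies instead a hierarchical logic, HLTL-FO, whose properties are invariant under reordering the steps of concurrent tasks. This leaves out races. For instance, HLTL-FO cannot say that one task never takes a payment after a concurrent task has issued a refund.

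The undecidability proof of [10] uses a particular family of hierarchies, with a separate branch for each counter of a simulated machine. A designer, however, works with one given hierarchy. We therefore ask: *for which task hierarchies can full LTL-FO be verified, and at what cost?*

We give a complete answer. Call a task *storing* if it may update its artifact relation. Consider two tasks, neither an ancestor of the other. They are *siblings* if both are children of their lowest common ancestor, an *uncle pair* if exactly one is, and *cousins* if neither is. Table 1 gives the complexity for every fixed hierarchy with at least one storing task. Safety verification means checking a property on all finite runs.

| Class | Storing tasks include | Safety | LTL-FO |
|---|---|---|---|
| 1 | no uncle pair, no cousins | elementary | elementary |
| 2 | an uncle pair, no cousins | elementary | Ackermann-complete |
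| 3 | cousins | Ackermann-complete | undecidable |

*Table 1. Complexity of verification for a fixed hierarchy, with arbitrary schemas and arithmetic.*

In the elementary entries, the number of exponentials depends on the hierarchy. For a fixed acyclic schema, artifact relations of bounded arity and no arithmetic, these entries are in EXPSPACE, and this is tight. Thus in class 1 full LTL-FO meets the exponential space bound that [10] obtains for HLTL-FO in that setting. On the other side, five tasks suffice for undecidability.

The explanation is that a task loses its artifact relation when it returns. An interleaving-sensitive property can run two tasks in lockstep and move tuples' worth of counting from one to the other. Siblings can only be restarted together, so this gains nothing. A nephew can be restarted while its uncle keeps its tuples, and a liveness property can use this to test that the nephew's relation was empty. Cousins can be restarted in turn, each keeping the other's counts, which simulates arbitrary resets.

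The main technical step is a translation of an entire HAS into a single counter system with resets. It preserves the order of all steps, and its ultimately periodic runs can be realized over finite databases.

Section 2 recalls the model and Section 3 states the classification. Section 4 establishes the upper bounds and Section 5 the lower bounds. Related work is discussed in Section 6. The appendix contains the longer proofs.

## 2 Framework

We recall the model of [10] in operational form.

A *database schema* is a finite set of relations. Each has a key attribute ID, some foreign keys, and some numeric attributes ranging over $\mathbb R$. The IDs of different relations come from disjoint infinite domains. A *database* is a finite instance satisfying the keys and foreign keys. The schema is *acyclic* if its foreign key graph is.

An *ID variable* ranges over IDs and null, and a *numeric variable* ranges over $\mathbb R$. A *condition* is a Boolean combination of relational atoms, equalities, and polynomial inequalities with integer coefficients. The inequalities are what we call *arithmetic*. A relational atom with a null argument is false.

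**Definition 1.** A *HAS* $\Gamma$ consists of a database schema, a rooted tree $\mathcal H$ of tasks, and a condition $\Pi$ on the input variables of the root. Each task $T$ has:

- its own variables $\bar x^T$, some designated as input variables and some as return variables;
- a tuple $\bar s^T$ of distinct ID variables from $\bar x^T$, and an artifact relation $S^T$ of the same arity, whose tuples may contain null;
- *internal services* $(\pi,\psi,\delta)$, where $\pi,\psi$ are conditions on $\bar x^T$ and $\delta\subseteq\{\text{insert},\text{retrieve}\}$;
- an *opening service* $\sigma^o_T$ and a *closing service* $\sigma^c_T$.

A run over a database starts by opening the root with input values satisfying $\Pi$. A task that has just been opened is *active*, its artifact relation is empty, and its non-input variables are null or $0$. The root never closes. Each further step is of one of three kinds.

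- **Internal service $(\pi,\psi,\delta)$ of $T$.** The task must be active and have no active child. Its input variables keep their values and its other variables are reassigned. The old valuation must satisfy $\pi$ and the new one $\psi$. An insertion adds the old value of $\bar s^T$ to the set $S^T$. A retrieval, performed after any insertion, removes a tuple from $S^T$, and this tuple must be the new value of $\bar s^T$.
- **Opening a child $C$ of $T$.** The task $T$ must be active and its variables must satisfy the pre-condition of $\sigma^o_C$. The child must not have been opened since the latest opening or internal service of $T$. The inputs of $C$ are copied from designated variables of $T$.
- **Closing a child $C$ of $T$.** The child must be active, have no active child, and satisfy the pre-condition of $\sigma^c_C$. It becomes inactive. Its return values are copied to designated non-input variables of $T$, except that non-null ID variables of $T$ are not overwritten.

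**Definition 2.** A *run* is a finite or infinite sequence of such steps. An infinite run is *fair* if, for every task $T$, there are infinitely many positions at which $T$ is inactive, has an active child, or applies an internal service.

The fair runs are the global runs of [10]. Fairness restates the requirement made there that a task that stops without returning has a child that does not return.

An *invocation* of $T$ lasts from an opening of $T$ to the matching closing, if there is one. Its steps are its opening and closing, its internal services, and the openings and closings of its children. Cutting this sequence before each internal service divides it into *segments*. Within a segment, the value of $\bar s^T$ can change only by the filling in of nulls.

## 3 LTL-FO and the Shape of the Hierarchy

As in [10, Appendix B.4], an *LTL-FO formula* is an LTL formula whose propositions are services and conditions, each condition being on the variables of one task. A service holds at the steps that apply it. A condition on $\bar x^T$ holds when $T$ is active and its variables satisfy the condition. Universally quantified global variables can be simulated by extra input variables [10], which leaves the hierarchy unchanged.

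We consider two problems, each with input $(\Gamma,\varphi)$.

- *LTL-FO verification:* does every fair run, over every database, satisfy $\varphi$?
- *Safety verification:* does every finite run, over every database, satisfy $\varphi$ under the finite-word semantics of LTL? The finite runs need not extend to fair ones.

**Definition 3.** A *marked hierarchy* is a pair $(\mathcal H,W)$, where $W$ is a set of tasks of $\mathcal H$, called *storing*. A HAS *conforms* to it if its tree is $\mathcal H$ and only tasks in $W$ have services with $\delta\neq\emptyset$. The marked hierarchy is of *class 3* if $W$ contains two cousins, of *class 2* if $W$ contains an uncle pair but no cousins, and of *class 1* otherwise.

In an uncle pair, the *uncle* is the task that is a child of the lowest common ancestor. The other task, the *nephew*, may lie at any greater depth.

**Example 4.** In the travel booking process of [10], the root has children AddFlight, AddHotel, BookInitialTrip and Cancel, and AddHotel has a child AlsoBookHotel. Let *Pay* be the payment service of AlsoBookHotel, and let *CancelFlight* be the refund service of Cancel. The property
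$$\mathbf G(\mathit{CancelFlight}\to\mathbf G\,\neg\mathit{Pay})$$
depends on how two concurrent tasks interleave, so it is not expressible in HLTL-FO. Only the root is storing, so the process is of class 1. Making Cancel and AlsoBookHotel storing would move it to class 2. No choice of storing tasks puts it in class 3.

A *basic setting* fixes an acyclic schema and a bound on the arity of artifact relations, and disallows arithmetic. Ackermann-completeness is meant with respect to primitive recursive reductions [23].

**Theorem 5.** *Fix a marked hierarchy $(\mathcal H,W)$ with $W\ne\emptyset$. For the HAS conforming to it, safety verification and LTL-FO verification have the complexity given in Table 1. Moreover:*

1. *In every basic setting, the three elementary entries are in EXPSPACE.*
2. *The three elementary entries are EXPSPACE-hard. This and the other lower bounds hold already for the schema with one relation $R(\mathrm{ID},\mathrm{val})$, unary artifact relations, no arithmetic, and formulas that mention only services.*
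3. *The Ackermann upper bounds, and the EXPSPACE upper bounds for class 1, remain valid when the marked hierarchy is part of the input and ranges over the class.*

**Corollary 6.** *Suppose all tasks of $\mathcal H$ are storing. LTL-FO verification is decidable iff the non-leaf tasks lie on one path from the root. It is elementary iff every task with at least two children has only leaves as children.*

*Proof.* Two incomparable non-leaf tasks have children that are cousins, and the parents of cousins are incomparable non-leaf tasks. If some task has two children, one of which is not a leaf, there is an uncle pair. Otherwise any two incomparable tasks are siblings. ∎

## 4 Verification

We first translate a HAS into a counter system. We then show that the class of the hierarchy restricts the resets of this system, and solve the resulting counter problems.

A *reset VASS* has a finite set $Q$ of states, $d$ counters over $\mathbb N$, and actions $(q,\bar a,Z,q')$. Here $\bar a\in\{-1,0,1\}^d$, and $Z$ is a set of counters called the *reset set*. The action adds $\bar a$, provided no counter becomes negative, and then sets the counters in $Z$ to zero. A *VASS* has only empty reset sets.

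Runs start in a state $q_0$ with all counters zero, unless we say otherwise. Given $Q_f\subseteq Q$, *state reachability* asks for a run reaching $Q_f$. *Repeated reachability* asks for a run visiting $Q_f$ infinitely often. Reset VASS are *monotone*: a sequence of actions remains executable from larger counter values, and ends with values at least as large.

**Fact 7.** *(a) If repeated reachability holds, it has a witness whose sequence of actions is ultimately periodic.*

*(b) Every finite or ultimately periodic run has a* drop bound: *a number $b$ such that no counter falls by more than $b$ over a stretch in which it is not reset.*

*Proof.* (a) By Dickson's lemma, some state of $Q_f$ is visited with values $\bar c$ and later with values at least $\bar c$. By monotonicity, the actions in between can be repeated forever.

(b) The finite case is clear. In the periodic case, let $b$ be the length of the prefix plus twice the length of the period. A counter reset in the period has no longer stretch without a reset. On any other counter the period has a nonnegative total effect. ∎

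### 4.1 Symbolic Representation

Fix $\Gamma$ and $\varphi$. Let $\Theta_T$ be the set of conditions on $\bar x^T$ that occur in them. The *trace* of a run lists, for each step, the service applied and the conditions that hold after it.

As in [10], we count stored tuples by type, and treat separately the tuples determined by the data passed to the task. The symbolic representation of [10] is stated for HLTL-FO acceptance. We need one that preserves traces, so we give a self-contained construction, which handles arithmetic at the same time.

**A universal database.** Add to the schema a relation $R_0$ with only a key. Its IDs will stand for IDs outside the database. We work over one infinite instance $U$ with two properties.

- (U1) From each ID, only finitely many IDs are reachable by foreign keys.
- (U2) If $D\subseteq U$ is a database and $D'\supseteq D$ is a database, then $D'$ embeds in $U$ by a renaming of IDs that fixes $D$.

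To obtain $U$, start with the empty instance and repeat the following $\omega$ times: for each database $D$ contained in the current instance and each extension $D'$, up to renaming, add a new copy of $D'\setminus D$.

Every run over a database is, up to renaming, a run over $U$, with the IDs outside the database sent into $R_0$. Conversely, by (U1), a run over $U$ that uses finitely many IDs is, up to renaming, a run over a database.

A *term* is a variable, or an ID variable followed by a path of foreign keys and possibly a numeric attribute. We assume that different relations have different attribute names. Applying an attribute to a value that is not an ID of the attribute's relation gives null or $0$. A *formula* is a Boolean combination of equalities, polynomial inequalities, and atoms $R(e)$ stating that the term $e$ is an ID of $R$. Every condition can be written as a formula.

**Segments.** The *parameter* of an invocation consists of its input values and the values it will return. The latter are arbitrary if it never returns. The parameters of each task will be partitioned into finitely many *call types*. Suppose this has been done for the children of $T$.

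**Definition 8.** A *scheme* of $T$ is a sequence $(\sigma_0,\beta_0),\dots,(\sigma_l,\beta_l)$ with $\beta_i\subseteq\Theta_T$, together with a call type $\kappa_C$ for each child $C$ that it opens. The service $\sigma_0$ is $\sigma^o_T$ or an internal service of $T$. The other services are distinct openings and closings of children, each closing preceded by the matching opening, possibly followed by a final $\sigma^c_T$.

A *realization* of the scheme with parameter $p$ consists of valuations $\nu_0,\dots,\nu_l$ of $\bar x^T$ and parameters $p_C$ of type $\kappa_C$ such that:

- each $\nu_i$ has the input values of $p$, and $\beta_i$ is the set of conditions of $\Theta_T$ that it satisfies;
- if $\sigma_0=\sigma^o_T$, the non-input variables are null or $0$ in $\nu_0$;
- if $\sigma_i=\sigma^o_C$, then $\nu_i=\nu_{i-1}$, and $\nu_i$ passes to $C$ the input values of $p_C$;
- if $\sigma_i=\sigma^c_C$, then $\nu_i$ is obtained from $\nu_{i-1}$ by receiving the return values of $p_C$;
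- if $\sigma_i=\sigma^c_T$, then $\nu_i=\nu_{i-1}$, and $\nu_i$ has the return values of $p$.

Let $u$ be a possible value of $\bar s^T$ and $P$ a set of positions. We write $u|P$ for $u$ with the entries outside $P$ replaced by null. A *move* is a triple $(g,P,P')$, where $g$ is a scheme. We say that $u$ *supports* this move at $p$ if $g$ has a realization with parameter $p$ in which
$$\nu_0(\bar s^T)=u|P\qquad\text{and}\qquad\nu_l(\bar s^T)=u|P'.$$
Intuitively, $u$ is the final form of a tuple whose nulls are filled in over time.

**Definition 9.** A *typing* of $T$ is a finite partition of its parameters into nonempty *call types*, each defined by a formula, together with a finite set of *tuple types* for each call type.

A tuple type $t$ has a set $E_t$ of moves and a partial map $\alpha_t$ from positions of $\bar s^T$ to null and terms over the parameter. The positions in the domain of $\alpha_t$ are *anchored*. A tuple *agrees* with $t$ at $p$ if its entry at each anchored position $i$ is the value of $\alpha_t(i)$ at $p$.

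For every call type $\kappa$ and parameter $p$ of that type, we require the following, where $t$ ranges over the tuple types of $\kappa$.

- (T1) The equalities that hold at $p$ among null and the terms $\alpha_t(i)$ depend only on $\kappa$.
- (T2) Every tuple $u$ agrees at $p$ with some $t$ such that $E_t$ contains all moves that $u$ supports at $p$.
- (T3) For every $t$ and finite set $J$ of IDs, some tuple agrees with $t$ at $p$, supports all moves of $E_t$ at $p$, and has IDs outside $J$ at all unanchored positions.

**Lemma 10.** *Typings of all tasks can be computed in primitive recursive time, and in elementary time for each fixed hierarchy. In a basic setting they can be computed in exponential time, with polynomially many tuple types per call type, even if the hierarchy is part of the input.*

The proof is in Appendix A.

**The counter system.** A *version* is a pair $(t,P)$ of a tuple type and a set of positions. It is *rigid* if all positions of $P$ are anchored in $t$. At a parameter $p$, a rigid version *denotes* a single tuple, namely $u|P$ for any $u$ that agrees with $t$. By (T1), whether two rigid versions denote the same tuple depends only on the call type. If they do, we call them *synonyms*. Non-rigid versions will be counted, while rigid ones will be kept in the state.

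We now define the reset VASS $\mathcal V$. A state specifies the active tasks. For each active task it also specifies:

- a call type, and a tuple type $t$ of that call type;
- a move $(g,P,P')\in E_t$ and a current position in $g$;
- a set $\mu$ of rigid versions, no two of them synonyms.

The *current conditions* of the task are the set $\beta_i$ at its current position. Each storing task owns enough counters to assign a separate one to each non-rigid version of any one call type. Different call types of the task reuse the same counters. In the initial state no task is active. The actions are as follows.

- **Opening the root.** This is possible only in the initial state. Choose a call type, a tuple type $t$, and a move in $E_t$ whose scheme begins with the root's opening and has $\Pi\in\beta_0$. Start at position $0$ with $\mu=\emptyset$.
- **Opening a child $C$ of $T$.** The next service in $T$'s scheme must be $\sigma^o_C$, and its pre-condition must be current for $T$. The position of $T$ advances. The child gets the call type recorded in $T$'s scheme, any tuple type $t$ of it, and any move in $E_t$ whose scheme begins with $\sigma^o_C$. It starts at position $0$ with $\mu=\emptyset$.
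- **Closing a child $C$ of $T$.** The next service in both schemes must be $\sigma^c_C$. Its pre-condition must be current for $C$, and $C$ must have no active child. The position of $T$ advances and $C$ becomes inactive.
- **Internal service $\sigma=(\pi,\psi,\delta)$ of $T$.** Let $t$ and $(g,P,P')$ be the tuple type and move of $T$. The task must be at the last position of $g$, have $\pi$ current, and have no active child. Choose a tuple type $t_1$ of the same call type, and a move $(g_1,P_1,P_1')\in E_{t_1}$ whose scheme begins with $\sigma$ and has $\psi\in\beta_0$. If $\sigma$ inserts, *add* the version $(t,P')$. If it retrieves, then *remove* the version $(t_1,P_1)$. The task continues with $t_1$ at position $0$ of $g_1$. The action resets the set $Z(T)$ of counters owned by proper descendants of $T$.

Adding or removing a non-rigid version increments or decrements its counter. Adding a rigid version puts it in $\mu$, in place of any synonym. Removing a rigid version requires it to be in $\mu$ and deletes it.

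Runs of $\mathcal V$ are called *symbolic runs*. Their traces are given by their services and current conditions. Fairness, invocations and segments are defined as for runs of $\Gamma$.

**Theorem 11.** *The trace of every run of $\Gamma$ is the trace of a symbolic run. The trace of every finite or ultimately periodic symbolic run is the trace of a run of $\Gamma$ over a finite database.*

The proof is in Appendix B. The second part is the harder one. An infinite run must reuse IDs, yet two equal tuples merge when inserted in a set. We show that, at any time, only boundedly many stored tuples need to be kept for later retrieval. A finite supply of tuples then suffices.

### 4.2 Symbolic Verification

Take the product of $\mathcal V$ with the exponential-size Büchi automaton for $\neg\varphi$ [25] and the standard index that cycles through the acceptance and fairness requirements. By Theorem 11 and Fact 7(a), some fair run of $\Gamma$ violates $\varphi$ iff repeated reachability holds in the product. In the same way, the finite-word automaton for $\neg\varphi$ reduces a safety violation to state reachability. The products have the same updates and reset sets as $\mathcal V$.

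**Definition 12.** A reset VASS is *nested* if its reset sets form a chain under inclusion. It is *stratified* if, in addition, the following holds for every action $(q,\bar a,Z,q')$: each counter on which $\bar a$ is nonzero lies outside $Z$, and inside every reset set that strictly contains $Z$.

**Lemma 13.** *In classes 1 and 2, $\mathcal V$ is nested. In class 1 it is stratified.*

*Proof.* Suppose $Z(T)$ and $Z(T')$ are incomparable. Then $T$ and $T'$ are incomparable in the tree, and each has a storing proper descendant. These descendants are cousins.

Now assume class 1. An action that updates a counter is an internal service of the counter's owner $A$, and the counter is not in $Z(A)$. Let $Z(T)\supsetneq Z(A)$. Then $T$ is neither $A$ nor a descendant of $A$, and $T$ has a storing proper descendant $B$. If $T$ were not an ancestor of $A$, then $A$ and $B$ would be an uncle pair or cousins. So $T$ is a proper ancestor of $A$, and $Z(T)$ contains the counter. ∎

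**Lemma 14.** *Consider reset VASS of size $n$ with $d$ counters.*

1. *For stratified systems, state reachability and repeated reachability are decidable in space $\mathrm{poly}(n)\cdot2^{\mathrm{poly}(d)}$.*
2. *For nested systems with a fixed number of reset sets, state reachability is decidable in space $\mathrm{poly}(n)\cdot2^{\mathrm{poly}(d)}$.*
3. *For nested systems, repeated reachability is decidable in Ackermannian time.*

The proof is in Appendix C.

*Proof of the upper bounds of Theorem 5.* We use Lemma 14(1) for class 1, and Lemma 14(2) and (3) for class 2. Note that the number of nonempty reset sets is at most the number of tasks. For safety in class 3, we use the fact that state reachability in arbitrary reset VASS is decidable in Ackermannian time [12].

By Lemma 10, the product is computable in primitive recursive time, and in elementary time for a fixed hierarchy. This gives the Ackermannian and elementary bounds. In a basic setting, each call type has polynomially many versions. The product then has exponential size and polynomially many counters, which gives EXPSPACE. In a basic setting only Lemma 14(2) needs the hierarchy to be fixed, so item 3 follows as well. ∎

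## 5 Hardness and Undecidability

The resets that a hierarchy permits can actually be performed. We use at most two storing tasks, and let the property play the role of the finite control.

**Lemma 15.** *Fix $(\mathcal H,W)$. Consider reset VASS whose counters are split into two sets $X$ and $Y$, under one of the following assumptions:*

*(a) $W\ne\emptyset$, and there are no resets;*

*(b) $W$ contains an uncle pair, and every nonempty reset set is $Y$;*

*(c) $W$ contains cousins, and every nonempty reset set is $X$ or $Y$.*

*Then state reachability and repeated reachability reduce in polynomial time to the complements of safety verification and LTL-FO verification for $(\mathcal H,W)$, respectively. The instances produced obey the restrictions of Theorem 5(2).*

**Lemma 16.** *For the systems of (b), repeated reachability is Ackermann-hard. For the systems of (c), state reachability is Ackermann-hard and repeated reachability is undecidable.*

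Both lemmas are proved in Appendix D.

*Proof of the lower bounds of Theorem 5.* State reachability in VASS is EXPSPACE-hard [17]. So is repeated reachability, by adding idle loops at the final states. Lemma 15(a) transfers these bounds to every marked hierarchy with $W\neq\emptyset$. The other bounds follow from Lemmas 15 and 16, since the complexity classes involved are closed under complement. ∎

## 6 Related Work

**Artifact systems.** LTL-FO verification for systems without a task hierarchy was studied in [8, 9]. The closest work is [10], which introduced HAS, proved HLTL-FO decidable, and proved LTL undecidable in general by simulating resets with task restarts. Several ideas in Section 4.1 are adapted from it: segments, life cycles of tuples, counters indexed by types, special treatment of tuples determined by the input, guessed return values, and the reuse of values to keep the database finite.

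VERIFAS [16] verifies properties of the local runs of one task, for acyclic schemas without arithmetic. Calvanese et al. [6] prove safety decidable for several classes of relational artifact systems, including one with acyclic schemas and bulk updates. To our knowledge, the dependence of LTL-FO verification on the task hierarchy has not been considered before. Our use of a universal database follows the amalgamation approach of [4]. Lemma 17 below is a variant of the quantifier elimination in model completions used in [6].

**Counter systems.** Repeated reachability is known to be undecidable with arbitrary resets (see [11, 18]), and state reachability is Ackermann-complete [12, 24]. The budget counter used in Lemma 16 comes from this line of work.

Nested resets are the hierarchical reset arcs of Akshay et al. [1], who simulate them by nested zero tests. Reachability with nested zero tests is decidable [22], and was recently shown to be so in Ackermannian time [13]. Lemma 14(3) combines these results. LTL model checking with a single zero test was shown decidable in [5]. Lemma 14(2) is proved by iterating Rackoff's argument [21]. Despite their name, the nested reset counter systems of [2] are a different model, with higher-order counters.

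## 7 Conclusion

The undecidability of LTL-FO for Hierarchical Artifact Systems has a single cause: two storing tasks that are cousins. Without them, full LTL-FO is decidable, even with cyclic schemas and arithmetic. Without uncle pairs as well, it is elementary for each fixed hierarchy. Properties of finite runs are always decidable. A designer can tell which case applies by inspecting the task tree.

We have not determined the exact number of exponentials in the elementary entries outside the basic settings. We also leave open whether, in the basic settings, safety verification for class 2 stays in EXPSPACE when the hierarchy is part of the input.

## Appendix A: Proof of Lemma 10

### A.1 Arbitrary schemas and arithmetic

We need a form of quantifier elimination that also tells which witnesses can be chosen fresh.

**Lemma 17.** *From a formula $\theta(\bar z,\bar y)$ one can compute in elementary time a finite set of pairs $(\chi,\alpha)$. Here $\chi$ is a formula over $\bar z$, and $\alpha$ is a partial map from the ID variables of $\bar y$ to null and terms over $\bar z$. For every valuation $p$ of $\bar z$ in $U$:*

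*(a) If $\theta(p,w)$ holds, then for some pair, $\chi(p)$ holds and $w$ agrees with $\alpha$ at $p$.*

*(b) If $\chi(p)$ holds and $J$ is a finite set of IDs, then $\theta(p,w)$ holds for some $w$ that agrees with $\alpha$ at $p$ and maps the other ID variables of $\bar y$ to IDs outside $J$.*

*Proof.* Let $\mathcal E$ consist of null, the ID variables, and the ID terms that are prefixes of terms of $\theta$, including those terms themselves. A *diagram* is an equivalence relation on $\mathcal E$, with a relation assigned to each class other than that of null. It must satisfy two requirements.

- If $e\sim e'$ and $e.f,e'.f\in\mathcal E$, then $e.f\sim e'.f$.
- Let $e.f\in\mathcal E$. If the class of $e$ is assigned the relation that has the attribute $f$, then the class of $e.f$ is assigned the relation referenced by $f$. Otherwise $e.f\sim\text{null}$.

Every valuation determines a diagram. We produce one pair for each diagram.

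Draw an edge labeled $f$ from the class of $e$ to the class of $e.f$ whenever the latter is not null. Call a class *anchored* if it is the null class or is reachable from the class of a variable of $\bar z$. For each anchored class $c$, let $r(c)$ be null or the term over $\bar z$ given by a shortest such path. The map $\alpha$ sends each variable of $\bar y$ in an anchored class $c$ to $r(c)$.

The diagram fixes the truth values of the non-numeric atoms of $\theta$. It also makes each numeric term $e.a$ either $0$ or the attribute $a$ of a class $c$. In the second case, replace the term by $r(c).a$ if $c$ is anchored, and by a new real variable $v_{c,a}$ otherwise. Quantify existentially these new variables and the numeric variables of $\bar y$. Eliminate the quantifiers over $\mathbb R$, which takes elementary time [3].

Let $\chi$ be the conjunction of the result with literals stating that:

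- the terms $r(c)$ are pairwise distinct and belong to their assigned relations;
- $z=r(c)$ for each ID variable $z$ of $\bar z$ in class $c$;
- $r(c).f=r(c')$ for each edge labeled $f$ from an anchored class $c$ to $c'$.

For (a), take the diagram of $(p,w)$.

For (b), let $D$ be the closure under foreign keys of $J$ and the IDs in $p$. It is finite by (U1). Interpret each anchored class $c$ by the value of $r(c)$. Extend $D$ with one new tuple for each unanchored class. Its foreign keys follow the edges, and its numeric attributes are real witnesses for the variables $v_{c,a}$. Fill the unspecified attributes arbitrarily, using one further new tuple per relation as a target for foreign keys.

No edge leads from an anchored class to an unanchored one, so no tuple of $D$ has to change. By (U2), the extension embeds in $U$ over $D$. Let $w$ map each ID variable to the interpretation of its class, and each numeric variable to its witness. By induction on length, every term of $\mathcal E$ evaluates to the interpretation of its class. Hence $\theta(p,w)$ holds. ∎

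With $\bar z$ empty, the lemma decides satisfiability of formulas in $U$.

We build the typings from the leaves up. Let $\bar z$ be variables for the parameter of $T$, and $\bar u$ variables for a tuple. For each set $E$ of moves, write a formula $\theta_E(\bar z,\bar u,\bar y)$ stating that $\bar y$ lists realizations showing that $\bar u$ supports every move of $E$ at $\bar z$. This is possible because the call types of the children are defined by formulas. Apply Lemma 17 to eliminate $\bar u$ and $\bar y$, and restrict each resulting $\alpha$ to $\bar u$.

Two parameters have the same call type if they satisfy the same formulas $\chi$, and the same equalities among null and the terms in the ranges of the maps $\alpha$. Empty call types are discarded. The tuple types of $\kappa$ are the triples $t=(E,\chi,\alpha)$ such that $(\chi,\alpha)$ was obtained from $\theta_E$ and $\chi$ holds on $\kappa$. We set $E_t=E$ and $\alpha_t=\alpha$.

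Property (T1) holds by construction. Property (T2) follows from (a), taking for $E$ the set of all moves supported by $u$. Property (T3) follows from (b).

The time spent on a task is bounded by one fixed elementary function of the size of the input and of the typings of its children. This gives the first two bounds of Lemma 10.

### A.2 Basic settings

For a fixed acyclic schema, each variable has a constant number of terms. The *complete type* of a valuation specifies all atoms $R(e)$, and all equalities among its terms, null and $0$. A candidate type is realized in $U$ iff it is an equivalence relation that respects sorts, keys, foreign keys and the convention on inapplicable attributes. This can be checked in polynomial time.

Complete types have an extension property. Suppose a type $\tau$ over $(\bar z,\bar y)$ is realized, $p$ realizes its restriction to $\bar z$, and $J$ is a finite set of IDs. Then $p$ extends to a realization of $\tau$ in which every ID is the value of a term at $p$ or lies outside $J$. To see this, add new tuples and new real values for the classes of $\tau$ that contain no constant and no term over $\bar z$, and apply (U2) as above.

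We take as call types the complete types of parameters. The tuple types of $\kappa$ are the complete types of $(\bar z,\bar u)$ that extend $\kappa$. A position is anchored if the type makes it equal to null or to a term over $\bar z$, and $\alpha_t$ selects one such expression.

There is no arithmetic, so by the extension property the moves that $u$ supports at $p$ depend only on the complete type $t$ of $(p,u)$. We let $E_t$ be this set of moves. Properties (T1) and (T2) are immediate, and (T3) is the extension property.

There are exponentially many moves, and a realization involves polynomially many variables. So everything can be computed in exponential time by enumerating complete types. Finally, $\bar u$ has a constant number of terms. An extension of $\kappa$ gives each of them a relation, and either equates it with one of polynomially many other expressions or declares it new. Hence $\kappa$ has polynomially many tuple types. ∎

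## Appendix B: Proof of Theorem 11

We start with two observations on symbolic runs.

First, the counters of $T$ are not reset during an invocation of $T$, because every proper ancestor of $T$ then has an active child.

Second, they are zero when an invocation begins. For this it suffices that some proper ancestor of $T$ applies an internal service between any two invocations of $T$. If both lie in the same invocation of the parent, the parent does so. Otherwise the claim follows by induction on depth.

### B.1 From actual runs to symbolic runs

View the given run as a run over $U$, and give each invocation its parameter. Every segment is then a realization of a scheme.

Fix an invocation of $T$ with parameter $p$. *Link* each retrieval of a tuple to the latest preceding insertion of that tuple, which may be in the same step. No insertion is linked twice, since a retrieval removes the tuple from the set. A link joins the segment that ends just before the insertion to the segment that begins with the retrieval. The links divide the segments into chains, called *life cycles*.

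Along a life cycle, $\bar s^T$ changes only by the filling in of nulls, so it reaches a final value $u$. Each segment of the life cycle has a move $(g,P,P')$, where $g$ is its scheme and $P,P'$ are the non-null positions of $\bar s^T$ at its start and end. The tuple $u$ supports all these moves at $p$. Use (T2) to choose one tuple type for the whole life cycle.

These choices give a sequence of actions of $\mathcal V$ with the required trace. It remains to check that the removals are possible. A linked insertion and retrieval add and remove the same version.

- If the version is not rigid, the decrement has its own earlier increment in the same invocation. So the counter stays nonnegative.
- If the version is rigid, it denotes the tuple $v$ that was inserted. Between the two linked operations, $v$ is neither inserted nor retrieved. Hence no version denoting $v$ is added or removed, and the version is still in $\mu$.

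### B.2 From symbolic runs to actual runs

Consider a finite or ultimately periodic symbolic run. Let $b$ be a drop bound for it (Fact 7), and let $d$ be the number of counters.

**Life cycles.** Within each invocation we link removals to additions.

- The removal of a rigid version is linked to the latest preceding addition of that version. The version is in $\mu$ throughout the time between them.
- Each counter is treated as a stack. A decrement is linked to the latest increment not yet linked, which exists because the counter starts at zero.

The links again divide the segments into life cycles. All segments of a life cycle have the same tuple type. A life cycle is *alive* from the start of its first segment to the end of its last, or forever if there is no last one.

We bound the number of life cycles of an invocation that are alive at once. One of them contains the current segment. Each of the others has made an addition whose linked removal is still to come. Those whose addition was rigid have distinct versions in $\mu$.

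Suppose $r$ of them are waiting on the same counter. By the stack discipline, when the oldest of these is removed, the counter has fallen by at least $r$. So $r\le b$. Hence at most
$$n=1+db+(\text{the total number of versions})$$
life cycles of an invocation are alive at once.

**Pools.** For each task $T$ and parameter $p$, fix a *pool* with $n$ entries for each tuple type $t$ of the call type of $p$. Each entry is a tuple given by (T3). We choose the entries one after another, putting in $J$ all IDs that are values at $p$ of terms $\alpha_{t'}(i)$, for any $t'$, and all IDs in earlier entries. The pool has the following property.

> (∗) If $u$ is an entry for $t$ and $(t,P)$ is not rigid, then $u|P\ne u'|P'$ for every other entry $u'$ and every $P'$.

Indeed, $u|P$ contains an ID at an unanchored position. By the choice of $J$, this ID occurs neither in an earlier entry nor in a later one.

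For each entry for $t$ and each move in $E_t$, fix a realization showing that the entry supports the move. All these choices depend only on $T$ and $p$.

**The run.** We assign values from the root down. The root receives any parameter of its call type. Consider an invocation that has received a parameter $p$. When a life cycle starts, give it a pool entry of its tuple type that no other alive life cycle holds. Each segment takes its valuations from the realization fixed for this entry and the segment's move. The same realization supplies parameters of the required call types to the children opened in the segment.

The root has one parameter, and each pair $(T,p)$ contributes finitely many IDs and finitely many parameters for children. By induction on depth, the whole construction uses finitely many IDs.

By Definition 8, the conditions that hold at each step are the current ones, inputs are preserved, and parents and children agree on the values passed. So we have a run with the required trace, provided every retrieved tuple is present in the artifact relation.

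**Retrievals.** Consider a removal of a version $(t,P)$ by a life cycle $L$ with entry $u$. The linked addition inserted $v=u|P$, and this is the tuple to be retrieved. It suffices to show that $v$ is not retrieved in between.

Suppose it is, by a life cycle $L'$. Then $L'\neq L$, and both are alive at that time, so they hold different entries. By (∗), both versions are rigid. They both denote $v$, so they are synonyms. Both are in $\mu$ at that time, so they are the same version. But then $L'$ deletes $(t,P)$ from $\mu$ before $L$ removes it, contradicting the choice of the link.

Thus all retrievals are possible. The run uses finitely many IDs, so it is a run over a finite database. ∎

## Appendix C: Proof of Lemma 14

Let $Z_1\supsetneq\dots\supsetneq Z_k$ be the nonempty reset sets. Let $Z_0$ be the set of all counters, and let $Z_{k+1}=\emptyset$.

### C.1 Stratified systems

For a VASS with $n$ states and $d$ counters, state reachability and repeated reachability are decidable in nondeterministic space $(\log n)\,2^{O(d\log d)}$ [14, 21]. We reduce to polynomially many such tests.

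An action has *rank* $j$ if its reset set is $Z_{j+1}$. By stratification, it updates only counters in $Z_j\setminus Z_{j+1}$. We may assume that each state records the rank of the last action taken.

For $j=k+1,\dots,0$ we compute a set $R_j$. It contains $(q,q',f)$ if some run from $q$ to $q'$ starts with $Z_j$ zero and uses only actions of rank at least $j$. The bit $f$ tells whether one of its actions enters $Q_f$. Such runs do not touch counters outside $Z_j$. The set $R_{k+1}$ consists of the triples $(q,q,0)$.

Given $R_{j+1}$, form a VASS $\mathcal V_j$ on the counters $Z_j\setminus Z_{j+1}$. It has an action from $q$ to $q''$ with update $\bar a$ for each $(q,q',f)\in R_{j+1}$ and each action $(q',\bar a,Z_{j+1},q'')$. This action is *marked* if $f=1$ or $q''\in Q_f$. Marks can be recorded in the states.

Actions of rank $j$ leave $Z_{j+1}$ zero. So the runs defining $R_j$ correspond to runs of $\mathcal V_j$ followed by one triple of $R_{j+1}$. Hence $R_j$ can be computed by state reachability tests. The set $R_0$ solves state reachability for the given system.

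Now consider an infinite run, and let $j$ be the least rank that occurs infinitely often. Consider the point just after the last action of smaller rank, or the start if there is none. At this point $Z_j$ is zero, and the rest of the run corresponds to an infinite run of $\mathcal V_j$.

Repeated reachability therefore holds iff there are a rank $j$ and a state $q$ such that:

- $q=q_0$, or $q$ is reachable by a run whose last action has rank less than $j$; and
- $\mathcal V_j$ has a run from $q$, with counters initially zero, that takes marked actions infinitely often.

The first condition can be read from $R_0$, and the second is a repeated reachability test. Savitch's theorem gives the deterministic bound.

### C.2 State reachability in nested systems

A run *covers* a configuration $(q,\bar c)$ if it ends in state $q$ with counter values at least $\bar c$. Define
$$e_{-1}=0,\qquad e_k=(e_{k-1}+d+4)^{d+1}.$$
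By induction, $e_k+d+4\le(d+4)^{(d+2)^{k+1}}$.

**Lemma 18.** *Consider a nested system with at most $d$ counters and at most $k$ nonempty reset sets. Let $M\ge\max(2,|Q|)$, and take a target configuration with entries at most $M$. If the target can be covered from some configuration, it can be covered from that configuration in at most $M^{e_k}$ steps.*

*Proof.* *Truncating at $K$* means replacing each counter value above $K$ by $K$. If $\ell$ actions cover the target from a configuration, they also do so from its truncation at $M+\ell$.

We use induction on $k$, and may assume that there are exactly $k$ nonempty reset sets. If $k\ge1$, a *cut* is an action with reset set $Z_1$, and a counter is *persistent* if it is outside $Z_1$. If $k=0$, every action is a cut and every counter is persistent. In both cases we have:

> (∗∗) Let $K\ge M$. A cut-free run covering a configuration with entries at most $K$ can be replaced by one of length at most $K^{e_{k-1}}$.

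For $k\ge1$ this is the induction hypothesis. For $k=0$, cut-free runs are empty.

Let $K_{-1}=M$ and $K_m=K_{m-1}^{\,e_{k-1}+d+4}$. We show, by a second induction on the number $m$ of persistent counters, that there is a covering run of length $\ell$ with $M+\ell<K_m$. This suffices, since $K_m\le K_d=M^{e_k}$.

Put $K=K_{m-1}$ and take a covering run. A *checkpoint* is a configuration reached by a cut. Only persistent counters can be nonzero at a checkpoint. It is *large* if some counter is at least $K$, and *small* otherwise. There are at most $|Q|K^m\le K^{m+1}$ small checkpoints.

Suppose the run has a large checkpoint, so that $m\ge1$. At the first one, choose a counter with value at least $K$ and delete it from the system. By the second induction hypothesis, the rest of the run can be replaced in the smaller system by $\ell_0$ actions, with $M+\ell_0<K$. The deleted counter is large enough for these actions to cover the target in the original system too. They do so even from the checkpoint truncated at $K-1$.

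Now consider the part of the run up to the first large checkpoint, or the whole run if there is none. Remove the loops between equal checkpoints. At most $K^{m+1}+1$ pieces remain. Each is a cut-free run followed by a cut, except that the last may be a cut-free run covering the target.

By (∗∗), replace the cut-free run of each piece by one of length at most $K^{e_{k-1}}$ that covers its last configuration truncated at $K$. The following cut remains enabled, and covers the next checkpoint truncated at $K-1$. For a small checkpoint this truncation changes nothing. By monotonicity, the shortened pieces and the $\ell_0$ final actions, if any, form a covering run. Its length $\ell$ satisfies
$$M+\ell\le K+(K^{m+1}+1)(K^{e_{k-1}}+1)<K^{m+e_{k-1}+4}\le K_m.\qquad∎$$

For fixed $k$ we have $e_k\le2^{\mathrm{poly}(d)}$. To decide state reachability, guess a run of length at most $\max(2,|Q|)^{e_k}$ step by step, keeping the counters in binary. Savitch's theorem gives Lemma 14(2).

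### C.3 Repeated reachability in nested systems

A *VASS with nested zero tests* may test, for any $j$, that its first $j$ counters are all zero. Reachability of a given configuration in such a system is decidable in Ackermannian time [13, Corollary VI.5].

By the proof of Fact 7(a), repeated reachability holds iff there are $q\in Q_f$ and a reachable configuration $(q,\bar c)$ from which a nonempty run covers $(q,\bar c)$.

We use three copies $\bar x,\bar y,\bar z$ of the counters, in this order. The copy $\bar x$ is ordered so that every reset set is an initial segment. As in [1], a reset is simulated by loops that decrement its counters, followed by a zero test. For each $q\in Q_f$, build a system with five phases.

1. Simulate the given system on $\bar x$ from $q_0$ to $q$.
2. Repeatedly decrement some $x_i$ while incrementing $y_i$ and $z_i$. Then test that $\bar x$ is zero.
3. Repeatedly move a unit from some $z_i$ to $x_i$.
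4. Simulate on $\bar x$ a nonempty run from $q$ to $q$.
5. Repeatedly decrement some $x_i$, some $z_i$, or some $x_i$ and $y_i$ together.

Suppose phase 1 ends with values $\bar c$. All counters can then be brought to zero in phase 5 iff a nonempty run from some $(q,\bar c\,')$ with $\bar c\,'\le\bar c$ covers $(q,\bar c)$. By monotonicity, this is the required condition. ∎

## Appendix D: Lower Bounds

### D.1 Proof of Lemma 15

In case (a), one storing task $A$ *holds* all counters, and references to $B$ below are omitted. In case (b), the uncle $A$ holds $X$ and the nephew $B$ holds $Y$. In case (c), cousins $A$ and $B$ hold $X$ and $Y$.

**The system.** The schema is $R(\mathrm{ID},\mathrm{val})$. Every task has numeric input variables $y_1,\dots,y_d$, which it passes to its children, and $\Pi$ states that they are pairwise distinct. An ID $s$ has *color* $i$ if $R(s,y_i)$ holds. There are no return variables. All opening and closing pre-conditions of non-root tasks are true.

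Every task $T$ has the service $\mathit{nop}_T=(\text{true},\text{true},\emptyset)$. For each action $\tau$ of the reset VASS, $A$ has a further copy $m_\tau$ of this service, called a *marker*. Each of $A$ and $B$ has an ID variable $s$ and a unary artifact relation with set variable $s$. For each counter $i$ that it holds, it has the services
$$\mathit{inc}_i=(R(s,y_i),\ \text{true},\ \{\text{insert}\}),\qquad \mathit{dec}_i=(\text{true},\ R(s,y_i),\ \{\text{retrieve}\}).$$

**The property.** Let $w_0$ be the word that opens, from the root down, the tasks on the paths to $A$ and $B$. For an action $\tau=(q,\bar a,Z,q')$, the word $w_\tau$ consists of:

1. $m_\tau\ \mathit{nop}_B$;
2. for each $i$ with $a_i=1$, the word $\mathit{nop}_T\ \mathit{inc}_i$, where $T$ holds counter $i$;
3. for each $i$ with $a_i=-1$, the service $\mathit{dec}_i$;
4. if $Z\neq\emptyset$, the word $\sigma^c_T\ \mathit{nop}_{T'}\ \sigma^o_T$, where $T$ holds $Z$ and $T'$ is the parent of $T$.

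These words respect the rules for opening and closing tasks. The tasks $A$ and $B$ never have an active child. In item 4, our assumptions place $T'$ strictly below the lowest common ancestor of $A$ and $B$, so $T$ is the only active child of $T'$. Item 4 therefore empties the relation of $T$ and leaves the other relation intact.

Let $\xi$ state that the sequence of services is $w_0w_{\tau_1}w_{\tau_2}\cdots$ for a path of actions from $q_0$ that visits $Q_f$ infinitely often. This is an LTL formula of polynomial size, with three conjuncts:

- the sequence starts with $w_0$, followed by the marker of an action leaving $q_0$;
- every occurrence of $m_\tau$ begins a copy of $w_\tau$, followed by the marker of an action leaving the target of $\tau$;
- markers of actions entering $Q_f$ occur infinitely often.

For state reachability, assume $q_0\notin Q_f$, drop the third conjunct, and allow the word to end after $w_\tau$ when $\tau$ enters $Q_f$. The property to be verified is $\neg\xi$.

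**Correctness.** Suppose a run satisfies $\xi$. By induction along $\tau_1\tau_2\cdots$, the number of stored IDs of color $i$ is at most the value of counter $i$ after the same actions. It may be smaller, since an inserted ID may already be present. Each $\mathit{dec}_i$ needs a stored ID of color $i$, so the actions form a run of the reset VASS.

Conversely, take a finite or ultimately periodic witness, with drop bound $b$. Use a database with $b+1$ IDs of each color. In the $\mathit{nop}$ preceding $\mathit{inc}_i$, set $s$ to an ID of color $i$, choosing one that is not stored if possible.

If the IDs of color $i$ have never all been stored since the last reset, their stored number equals the counter. Otherwise, consider the last time they were all stored. Since then their number has changed exactly as the counter has, so it is still at least $1$. In both cases every $\mathit{dec}_i$ can be applied.

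An infinite run obtained in this way is fair. Each $w_\tau$ contains internal services of $A$ and $B$, and at its start every other task is inactive or has an active child. ∎

### D.2 Proof of Lemma 16

**Budgets.** Let $\mathcal M$ be a counter machine in which each action increments, decrements or zero-tests one counter. Whether $(q_1,\bar0)$ is reachable from $(q_0,\bar0)$ is undecidable [19]. Without zero tests it is Ackermann-hard [7, 15].

Build a reset VASS $\mathcal V_{\mathcal M}$ with the counters $Y$ of $\mathcal M$ and one more counter, the *budget*.

- A new initial state increments the budget any number of times and then moves to $q_0$.
- Each increment of $\mathcal M$ also decrements the budget, and each decrement also increments it.
- Each zero test becomes a reset of the tested counter.
- From $q_1$, an action resets $Y$ and enters a new state $q_*$, which leads back to $q_0$.

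We claim that $q_*$ is repeatedly reachable iff $\mathcal M$ has a run from $(q_0,\bar0)$ to $(q_1,\bar0)$. Given such a run, a large enough budget allows it to be repeated forever.

Conversely, suppose $q_*$ is visited infinitely often. After the initial state is left, the sum of all counters never increases, so it is eventually constant. From then on, resets are applied only to counters that are already zero. Between two later consecutive visits to $q_*$, the system therefore performs a correct run of $\mathcal M$ from $(q_0,\bar0)$ to $(q_1,\bar0)$.

If $\mathcal M$ has no zero tests, $Y$ is the only nonempty reset set. This proves the claim for (b). With zero tests, we recover the undecidability of repeated reachability for arbitrary reset VASS.

**Two banks.** For (c), we simulate an arbitrary reset VASS with two copies $X$ and $Y$ of its counters. The state records which copy is current, and the other copy is zero. An action $(q,\bar a,Z,q')$ is simulated in three stages.

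1. Add $\bar a$ to the current copy and enter an intermediate state.
2. Repeatedly move a unit of some counter outside $Z$ from the current copy to the other.
3. Reset the current copy, make the other one current, and enter $q'$.

The resulting values are at most those produced by the original action, and equality can be achieved. By monotonicity, the simulation preserves state reachability and repeated reachability. For arbitrary reset VASS the first is Ackermann-hard [24], and the second is undecidable, as shown above. ∎
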